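\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\pairs}{\mathcal{S}}
\newcommand{\countries}{\mathcal{C}}
\newcommand{\indexset}{\mathcal{M}}
\newcommand{\FWER}{\textnormal{FWER}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\textbf{Multiscale comparison of epidemic trends:\\
an elementary proof of error control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent The multiscale test of Khismatullina and Vogt compares epidemic
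trends over many pairs of countries and many time intervals at once. How much
probability theory does it take to show that this test controls the familywise
error rate? The existing proof relies on a high-dimensional central limit
theorem, on Nazarov's inequality and on exponential inequalities. In this paper,
we give a short proof under the same conditions which quotes none of these
results. The noise variables are exchanged for Gaussian ones in a fixed order,
and each exchange is paid for by a small move of the critical values. A
translation argument then shows that the accumulated move is harmless.
\end{abstract}

\noindent \textbf{Key words:} familywise error rate; multiscale test; Lindeberg
method; anti-concentration.

\noindent \textbf{JEL classifications:} C12; C14; C23.


\section{Introduction}

In which periods did an epidemic evolve differently in two countries? Asking this
for many countries and many periods produces a large number of dependent test
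problems. \cite{KV2020}, KV for short, calibrate all of these tests jointly by
simulating a Gaussian statistic. Their main theorem says that the calibration is
asymptotically valid, although the data are heteroskedastic and may have only a
few moments. Our aim is to derive this theorem from first principles.

Let $\lambda_i$ be the trend of new infections in country $i$, and let
$H_0^{(ijk)}$ be the hypothesis that $\lambda_i$ and $\lambda_j$ agree on a time
interval $\mathcal{I}_k$. The number $p$ of hypotheses may grow polynomially in
the sample length $T$. Informally, the theorem reads as follows:
\begin{quote}
\textit{Whichever hypotheses are true, the probability that the test at level
$\alpha$ rejects any of the true ones is at most $\alpha+o(1)$.}
\end{quote}
KV obtain this from a two-sided approximation of the distribution of a maximum
statistic. They expand the variance estimator with five remainder terms, derive
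several uniform convergence rates from exponential inequalities, and then invoke
the central limit theorem of \cite{CCK2017} and the inequality of
\cite{Nazarov2003}. We know of no simpler proof in the literature. Later work on
related tests \citep{KV2022,KS2025} combines anti-concentration bounds with strong
approximation theory. Sharper central limit theorems are now available
\citep{CCKK2026}, but their proofs are long.

Our proof exploits that the assertion is a one-sided inequality. It has three
ingredients.
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm]
\item The random denominators of the test statistics need only be bounded from
below. A false rejection then forces a linear form in the noise to exceed its
critical value.
\item For such forms, the original replacement method of \cite{Lindeberg1922}
suffices. The third-order Taylor error of each replacement is absorbed by a
deterministic drift. No truncation, interpolation or randomization is needed.
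\item Lowering the critical values slightly has little effect in the Gaussian
model. To see this, we translate each point in the direction of the form that is
largest there and compare densities.
\end{enumerate}
Nothing is taken for granted beyond Taylor's formula and the inequalities of
Markov, Chebyshev, Jensen and Cauchy--Schwarz.

The estimates behind (b) and (c) are of a known type, and what we contribute is
the short route to them. \cite{Chatterjee2005} applies Lindeberg's method to
smoothed maxima. The stability of the derivatives of a smoothed maximum under
small shifts is used in \cite{CCK2013}, and our logistic test function appears in
\cite{CCKK2026}, who trace it back to \cite{McFadden1989}. With the usual error
bounds, replacement in a fixed order is too crude when different forms load on
different variables. \cite{HKM2012} overcome this by randomizing the replacements;
cp.\ also \cite{DengZhang2020} and \cite{Koike2021}. The drift in (b), which
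resembles the compensator of an exponential supermartingale \citep{Freedman1975},
takes over that role. Ingredient (c) is a version of Nazarov's inequality.
Nazarov's proof, detailed in \cite{CCK2017b}, attaches disjoint regions to the
facets of a polytope along their normals, and a related monotonicity underlies
\cite{CCK2015}. We use the same disjointness for a shift of finite length, which
removes the surface integrals. Another short proof, by Gaussian integration by
parts and a smoothing limit, is given in \cite{Intrinsic2026}.

Sections \ref{sec:model} and \ref{sec:test} recall the model and the test. The
theorem is stated and proved in the Appendix. The two estimates behind (b) and (c)
are proved in full in the Supplementary Material at the end of the paper.


\section{Model setting}\label{sec:model}

For countries $1\le i\le n$ and days $1\le t\le T$, the observations follow the
quasi-Poisson model
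\begin{equation}\label{eq:model}
X_{it}=\lambda_{it}+\sigma\sqrt{\lambda_{it}}\,\eta_{it}
\quad\text{with}\quad \lambda_{it}=\lambda_i(t/T),
\end{equation}
where $\sigma>0$ is a fixed overdispersion parameter. We work under the conditions
of KV, in which no constant depends on $i$, $t$ or $T$:
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item\label{C1} For all $i$ and $u,v\in[0,1]$, we have
$|\lambda_i(u)-\lambda_i(v)|\le L|u-v|$ and
$0<\lambda_{\min}\le\lambda_i(u)\le\lambda_{\max}<\infty$.
\item\label{C2} The $\eta_{it}$ are mutually independent with mean $0$ and
variance $1$, and $\ex|\eta_{it}|^\theta\le C_\theta<\infty$ for some $\theta>4$.
\end{enumerate}
The formula in KV's version of \ref{C1} is misprinted as $0\le\lambda_{\min}$.
Their wording of the condition requires the trends to be bounded away from zero.


\section{The multiscale test}\label{sec:test}

The test is specified by a set $\pairs$ of pairs $(i,j)$ with $1\le i<j\le n$ and
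by intervals $\mathcal{I}_1,\ldots,\mathcal{I}_K\subseteq[0,1]$ of lengths
$h_1,\ldots,h_K$. All of these, including $n$ and $K$, may vary with $T$. We put
$\indexset=\pairs\times\{1,\ldots,K\}$ and $p=|\indexset|$, and we write
$\countries$ for the set of countries occurring in $\pairs$. The triples
$(i,j,k)\in\indexset$ with $\lambda_i=\lambda_j$ on $\mathcal{I}_k$ form the set
$\indexset_0$ of true hypotheses.

\subsection{Construction of the test statistics}

Let $J_0=\{1,\ldots,T\}$ and $J_k=\{t\in J_0:t/T\in\mathcal{I}_k\}$ for
$1\le k\le K$. The statistic for $H_0^{(ijk)}$ is
\begin{equation}\label{eq:stat}
\hat\psi_{ijk,T}=\frac{\sum_{t\in J_k}(X_{it}-X_{jt})}
{\hat\sigma\{\sum_{t\in J_k}(X_{it}+X_{jt})\}^{1/2}},
\end{equation}
where
\[
\hat\sigma^2=\frac1{|\countries|}\sum_{i\in\countries}
\frac{Q_i}{2\sum_{t=1}^TX_{it}}
\quad\text{with}\quad Q_i=\sum_{t=2}^T(X_{it}-X_{i,t-1})^2 .
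\]
The proof shows that all denominators and radicands here are positive with
probability tending to one. Any convention may be used otherwise.

\subsection{Construction of the test}

Take independent standard normal variables $Z_{it}$, independent of the data, and
set
\[
\phi_{ijk,T}=\frac1{\sqrt{2Th_k}}\sum_{t\in J_k}(Z_{it}-Z_{jt}),\qquad
\Phi_T=\max_{(i,j,k)\in\indexset}a_k\big(|\phi_{ijk,T}|-b_k\big).
\]
Here $a_k=\{\log(e/h_k)\}^{1/2}/\log\log(e^e/h_k)>0$ and
$b_k=\sqrt{2\log(1/h_k)}$ are scale corrections in the spirit of \cite{DS2001}.
With $q_{T,\textnormal{Gauss}}(\alpha)$ denoting the $(1-\alpha)$-quantile of
$\Phi_T$, the test rejects $H_0^{(ijk)}$ when
\[
|\hat\psi_{ijk,T}|>c_k:=b_k+q_{T,\textnormal{Gauss}}(\alpha)/a_k .
\]

\subsection{Formal properties of the test}

Theorem \ref{theo} in the Appendix bounds the familywise error rate
\[
\FWER(\alpha)=\pr\big(|\hat\psi_{ijk,T}|>c_k
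\text{ for some }(i,j,k)\in\indexset_0\big)
\]
by $\alpha+o(1)$. All that we use about the critical values is that they are
deterministic and that, by the definition of a quantile,
\begin{equation}\label{eq:level}
\pr\Big(\max_{(i,j,k)\in\indexset}\big(|\phi_{ijk,T}|-c_k\big)>0\Big)
=\pr\big(\Phi_T>q_{T,\textnormal{Gauss}}(\alpha)\big)\le\alpha .
\end{equation}
In particular, the weights $a_k$ never enter our estimates.


\appendix
\section{Appendix}

We now state and prove Theorem A.1 of KV. Let $h_{\min}$ and $h_{\max}$ be the
minimum and the maximum of the $h_k$. Limits refer to $T\to\infty$, the letter $C$
stands for positive constants that do not depend on $T$, and all $O$- and
$o$-terms are uniform in $i,j,k,t$. We write $\|\cdot\|$ for the Euclidean norm
and $\|\cdot\|_\infty$ for the maximum norm.

\begin{theorem}\label{theo}
Suppose that \ref{C1} and \ref{C2} hold and that, for some $b\in(0,1)$ and
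$\delta>0$,
\[
\textnormal{(i) } h_{\max}=o(1/\log T),\quad
\textnormal{(ii) } h_{\min}\ge CT^{-b},\quad
\textnormal{(iii) } p=O\big(T^{(\theta/2)(1-b)-(1+\delta)}\big).
\]
Then $\FWER(\alpha)\le\alpha+o(1)$ for every $\alpha\in(0,1)$.
\end{theorem}

\noindent We use restriction (i) exactly as stated. The error bounds in Steps 1
and 3 of KV's proof (in the arXiv version) combine to a term of order
$h_{\max}\sqrt{\log T}\log p$, where the factor $\sqrt{\log T}$ stems from the
weights $a_k$. For polynomially growing $p$, that term vanishes only if
$h_{\max}=o(\{\log T\}^{-3/2})$. The argument below avoids this loss.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{theo}, the following holds with probability at
least $1-\alpha+o(1)$: for every rejected hypothesis $H_0^{(ijk)}$, the trends
$\lambda_i$ and $\lambda_j$ differ somewhere on $\mathcal{I}_k$.
\end{corollary}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{theo}.}}]
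We may assume that $\indexset_0\neq\emptyset$. Put $\ell=\log T$ and
$\kappa=\ell^{-2}$. Collect the variables $\eta_{it}$ and $Z_{it}$ with
$i\in\countries$ in vectors $\eta,Z\in\reals^N$, where $N=|\countries|T\le2pT$. By
(ii) and (iii),
\begin{equation}\label{eq:rates}
\log p=O(\ell),\qquad Th_{\min}\ge CT^{1-b},\qquad
N(Th_{\min})^{-\theta/2}=O(T^{-\delta}).
\end{equation}
Note also that $|J_k|$ differs from $Th_k$ by at most $1$ for $1\le k\le K$.
Finally, any vectors $w_1,\ldots,w_d\in\reals^N$ of length at most $\rho$ satisfy
the standard bound
\begin{equation}\label{eq:max}
\ex\max_{m\le d}|w_m^\top Z|\le\rho\sqrt{2\log(2d)} .
\end{equation}
Indeed, Jensen's inequality gives
$\exp(s\,\ex\max_m|w_m^\top Z|)\le2d\,e^{s^2\rho^2/2}$ for $s>0$, and we take
$s=\sqrt{2\log(2d)}/\rho$. The rest of the argument has four steps.

\medskip
\noindent\textit{Step 1.} We first control the sums in the denominators. The
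following comparison is proved in the Supplementary Material.

\begin{prop}\label{prop:swap}
Let \ref{C2} hold and let $M(z)=\max_{m\le d}(v_m^\top z-t_m)$, where
$v_m\in\reals^N$ and $t_m\in\reals$ are deterministic and may depend on $T$. If
$\log d=O(\ell)$, $\max_m\|v_m\|=O(1)$ and
$N\max_m\|v_m\|_\infty^\theta=O(T^{-\delta})$, then
\[
\pr\big(M(\eta)>0\big)\le\pr\big(M(Z)>-3/\ell\big)+o(1).
\]
\end{prop}

\noindent For $i\in\countries$ and $0\le k\le K$, let
$\Lambda_{ik}=\sum_{t\in J_k}\lambda_{it}$. Let $w_{ik}\in\reals^N$ be the unit
vector with entries $\sqrt{\lambda_{it}/\Lambda_{ik}}$ in the positions $(i,t)$
with $t\in J_k$, and zeros elsewhere. By \eqref{eq:model},
\begin{equation}\label{eq:linear}
\sum_{t\in J_k}X_{it}=\Lambda_{ik}+\sigma\sqrt{\Lambda_{ik}}\;w_{ik}^\top\eta .
\end{equation}
For large $T$ we have $\Lambda_{ik}\ge\lambda_{\min}Th_{\min}/2$ and hence
$\|w_{ik}\|_\infty\le C(Th_{\min})^{-1/2}$. In view of \eqref{eq:rates},
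Proposition \ref{prop:swap} applies to the at most $8p$ vectors $\pm w_{ik}$ with
thresholds $\ell$. It yields
\[
\pr\Big(\max_{i,k}|w_{ik}^\top\eta|>\ell\Big)
\le\pr\Big(\max_{i,k}|w_{ik}^\top Z|>\ell-3/\ell\Big)+o(1)=o(1),
\]
where the last step uses \eqref{eq:max} and Markov's inequality. Since
$\sigma\ell/\sqrt{\Lambda_{ik}}\le\kappa$ for large $T$, we conclude that with
probability tending to one,
\begin{equation}\label{eq:sums}
(1-\kappa)\Lambda_{ik}\le\sum_{t\in J_k}X_{it}\le(1+\kappa)\Lambda_{ik}
\quad\text{for all }i\in\countries,\ 0\le k\le K.
\end{equation}

\medskip
\noindent\textit{Step 2.} To bound $\hat\sigma^2$ from below, consider
$\tilde\sigma^2=|\countries|^{-1}\sum_{i\in\countries}Q_i/(2\Lambda_{i0})$. A
second moment is at least the variance, so
\[
\ex Q_i\ge\sigma^2\sum_{t=2}^T(\lambda_{it}+\lambda_{i,t-1})
\ge2\sigma^2(\Lambda_{i0}-\lambda_{\max}).
\]
The summands of $Q_i$ have bounded variances because $\ex X_{it}^4\le C$, and two
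of them are independent unless they are equal or adjacent. Thus $\var(Q_i)\le CT$.
As $\Lambda_{i0}\ge\lambda_{\min}T$, we get $\ex\tilde\sigma^2\ge\sigma^2-C/T$ and
$\var(\tilde\sigma^2)\le C/T$. Chebyshev's inequality now shows that
$\tilde\sigma^2\ge(1-\kappa^2)\sigma^2$ with probability $1-O(\ell^8/T)$. Together
with the case $k=0$ of \eqref{eq:sums}, this implies that with probability tending
to one,
\begin{equation}\label{eq:sigma}
\hat\sigma^2\ge\frac{\tilde\sigma^2}{1+\kappa}\ge(1-\kappa)\sigma^2 .
\end{equation}

\medskip
\noindent\textit{Step 3.} We next pass to the Gaussian statistics. Let
$(i,j,k)\in\indexset_0$, so that $\lambda_{it}=\lambda_{jt}$ for $t\in J_k$ and
$\Lambda_{ik}=\Lambda_{jk}$. By \eqref{eq:linear}, the numerator in
\eqref{eq:stat} equals $\sigma\sqrt{\Lambda_{ik}}(w_{ik}-w_{jk})^\top\eta$. If
\eqref{eq:sums} and \eqref{eq:sigma} hold, the denominator is at least
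$(1-\kappa)\sigma\sqrt{2\Lambda_{ik}}$, and therefore
\[
|\hat\psi_{ijk,T}|\le|v_{ijk}^\top\eta|
\quad\text{with}\quad v_{ijk}=\frac{w_{ik}-w_{jk}}{\sqrt2\,(1-\kappa)} .
\]
Proposition \ref{prop:swap}, applied to the vectors $\pm v_{ijk}$ with thresholds
$c_k$, gives
\begin{equation}\label{eq:gauss}
\FWER(\alpha)\le\pr\Big(\max_{(i,j,k)\in\indexset_0}
\big(|v_{ijk}^\top Z|-c_k\big)>-3/\ell\Big)+o(1).
\end{equation}
Define $u_{ijk}\in\reals^N$ by $\phi_{ijk,T}=u_{ijk}^\top Z$, so that
$\|u_{ijk}\|^2=|J_k|/(Th_k)=1+o(1)$. For $(i,j,k)\in\indexset_0$, the vectors
$v_{ijk}$ and $u_{ijk}$ have the same support. The ratio of their entries in the
positions $(i,t)$ and $(j,t)$ with $t\in J_k$ is
\[
\frac1{1-\kappa}\Big(\frac{Th_k}{|J_k|}\cdot
\frac{\lambda_{it}}{\Lambda_{ik}/|J_k|}\Big)^{1/2}
=1+O\Big(\kappa+\frac1{Th_{\min}}+h_{\max}\Big)=1+o(1/\ell).
\]
Here we have used (i) and the fact that $\lambda_{it}$ lies within $Lh_k$ of the
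average $\Lambda_{ik}/|J_k|\ge\lambda_{\min}$. Hence
$\|v_{ijk}-u_{ijk}\|=o(1/\ell)$, and by \eqref{eq:max}, the variable
\[
\Delta=3/\ell+\max_{(i,j,k)\in\indexset_0}|(v_{ijk}-u_{ijk})^\top Z|
\]
satisfies $\ex\Delta=o(\ell^{-1/2})$. Let $\varepsilon_T$ be the geometric mean of
$\ex\Delta$ and $\ell^{-1/2}$. Then $\varepsilon_T=o(\ell^{-1/2})$ and
$\pr(\Delta>\varepsilon_T)\le\ex\Delta/\varepsilon_T=o(1)$. Thus \eqref{eq:gauss}
implies
\begin{equation}\label{eq:almost}
\FWER(\alpha)\le\pr\Big(\max_{(i,j,k)\in\indexset}
\big(|\phi_{ijk,T}|-c_k\big)>-\varepsilon_T\Big)+o(1).
\end{equation}

\medskip
\noindent\textit{Step 4.} It remains to remove $\varepsilon_T$. This is done by
the second estimate proved in the Supplementary Material.

\begin{prop}\label{prop:shift}
Let $M(z)=\max_{m\le d}(u_m^\top z-t_m)$ with unit vectors $u_m\in\reals^N$ and
$t_m\in\reals$. Then for every $\varepsilon>0$,
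\[
\pr\big(M(Z)>-\varepsilon\big)\le\pr\big(M(Z)>0\big)
+\varepsilon\sqrt{2\log(2d)}+\varepsilon^2/2 .
\]
\end{prop}

\noindent We apply this to the $2p$ vectors $\pm u_{ijk}/\|u_{ijk}\|$ with
thresholds $c_k/\|u_{ijk}\|$ and $\varepsilon=2\varepsilon_T$. For large $T$, all
$\|u_{ijk}\|$ are at least $1/2$, so the event in \eqref{eq:almost} implies
$M(Z)>-2\varepsilon_T$. Moreover, $\pr(M(Z)>0)\le\alpha$ by \eqref{eq:level}.
Consequently,
\[
\FWER(\alpha)\le\alpha+2\varepsilon_T\sqrt{2\log(4p)}+2\varepsilon_T^2+o(1)
=\alpha+o(1).\qedhere
\]
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Corollary \ref{cor}.}}]
The event in question has probability $1-\FWER(\alpha)$.
\end{proof}


\setcounter{section}{18}
\section{Supplementary Material}

\subsection{Technical details}

This section proves Propositions \ref{prop:swap} and \ref{prop:shift}. We number
the coordinates of $\eta$ and $Z$ by $\nu=1,\ldots,N$. For $x\in\reals^d$, let
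\[
f(x)=1-\frac1{S(x)}\quad\text{with}\quad S(x)=1+\sum_{m=1}^de^{x_m},
\]
and for $\gamma\in\reals^d$, write $\gamma^2=(\gamma_1^2,\ldots,\gamma_d^2)$. The
following lemma handles a single replacement. Its point is that the third
derivative of $f$ in the direction $\gamma$ is dominated by the first derivative
in the direction $\gamma^2$.

\begin{lemma}\label{lem}
Under \ref{C2}, there are constants $B,\tau_0>0$, depending only on $\theta$ and
$C_\theta$, such that
\[
\ex f(x+\eta_\nu\gamma)\le\ex f(x+Z_\nu\gamma+B\tau\gamma^2)+B\tau^\theta
\]
for all $\nu$ and all $x,\gamma\in\reals^d$ with
$\|\gamma\|_\infty\le\tau\le\tau_0$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem}.}}]
The derivative of $f$ in the direction $\gamma^2$ is
$D(x)=S(x)^{-2}\sum_m\gamma_m^2e^{x_m}$. A shift of $x$ by $z$ changes $S(x)$ and
each $e^{x_m}$ by a factor between $e^{-\|z\|_\infty}$ and $e^{\|z\|_\infty}$.
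Hence
\begin{equation}\label{eq:D}
0\le D\le\tau^2\qquad\text{and}\qquad
e^{-3}D(x)\le D(x+z)\le e^3D(x)\ \text{ if }\|z\|_\infty\le1 .
\end{equation}
For $y\in\reals$, put $g(y)=f(x+y\gamma)$ and $s(y)=S(x+y\gamma)$. Then
$|s'|\le\tau s$, $|s'''|\le\tau s''$ and, by Cauchy--Schwarz, $(s')^2\le ss''$.
It follows that
\[
|g'''(y)|=\Big|\frac{s'''}{s^2}-\frac{6s's''}{s^3}+\frac{6(s')^3}{s^4}\Big|
\le13\tau\frac{s''}{s^2}=13\tau D(x+y\gamma).
\]
Using the second part of \eqref{eq:D} if $\tau|y|\le1$ and the first part if
$\tau|y|>1$, we obtain
\[
|g'''(y)|\le13\big(e^3\tau D(x)+\tau^\theta|y|^{\theta-3}\big)
\quad\text{for all }y\in\reals .
\]
So $g(y)$ differs from its quadratic Taylor polynomial at $0$ by at most
$\frac{13}{6}(e^3\tau D(x)|y|^3+\tau^\theta|y|^\theta)$. This polynomial has the
same expectation at $y=\eta_\nu$ and at $y=Z_\nu$. Therefore
\begin{equation}\label{eq:taylor}
\ex f(x+\eta_\nu\gamma)\le\ex f(x+Z_\nu\gamma)+B_0\tau D(x)+B_0\tau^\theta,
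\end{equation}
where $B_0$ depends only on $\theta$ and $C_\theta$.

Set $B=2e^3B_0$ and choose $\tau_0>0$ with $\tau_0+B\tau_0^3\le1$. By
\eqref{eq:D},
\begin{align*}
f(x+Z_\nu\gamma+B\tau\gamma^2)-f(x+Z_\nu\gamma)
&=\int_0^{B\tau}D(x+Z_\nu\gamma+r\gamma^2)\,dr\\
&\ge2B_0\tau D(x)\,\ind(|Z_\nu|\le1).
\end{align*}
Since $\pr(|Z_\nu|\le1)\ge1/2$, the drift raises the expectation by at least
$B_0\tau D(x)$. Inserting this into \eqref{eq:taylor} proves the lemma.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Proposition \ref{prop:swap}.}}]
Let $\gamma_\nu=\ell^3(v_{1\nu},\ldots,v_{d\nu})$ and
$\tau=\ell^3\max_m\|v_m\|_\infty$. By assumption,
$N\tau^\theta=O(\ell^{3\theta}T^{-\delta})$, so that $N\tau^\theta\to0$ and
$\tau\ell^6\to0$. Let $x\in\reals^d$ have the coordinates $\ell^2-\ell^3t_m$ and
define
\[
Y_\nu=x+\sum_{\mu\le\nu}\big(Z_\mu\gamma_\mu+B\tau\gamma_\mu^2\big)
+\sum_{\mu>\nu}\eta_\mu\gamma_\mu\quad\text{for }0\le\nu\le N .
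\]
For large $T$, we may apply Lemma \ref{lem} conditionally on all variables other
than $\eta_\nu$ and $Z_\nu$. This gives
$\ex f(Y_{\nu-1})\le\ex f(Y_\nu)+B\tau^\theta$, and summing over $\nu$ yields
\[
\ex f(Y_0)\le\ex f(Y_N)+BN\tau^\theta .
\]
If $M(\eta)>0$, some coordinate of $Y_0$ exceeds $\ell^2$, so
$f(Y_0)\ge1-e^{-\ell^2}$. The total drift in the $m$-th coordinate of $Y_N$ is
$B\tau\ell^6\|v_m\|^2$, which is at most $\ell^2$ for large $T$. If
$M(Z)\le-3/\ell$, all coordinates of $Y_N$ are thus at most
$\ell^2-3\ell^2+\ell^2=-\ell^2$, so $f(Y_N)\le de^{-\ell^2}$. As $0\le f\le1$, we
arrive at
\[
\pr\big(M(\eta)>0\big)\le\pr\big(M(Z)>-3/\ell\big)
+(d+1)e^{-\ell^2}+BN\tau^\theta .
\]
The last two terms tend to zero, since $\log d=O(\ell)$ and $N\tau^\theta\to0$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Proposition \ref{prop:shift}.}}]
Partition the set $\{z:M(z)>-\varepsilon\}$ into $A_1,\ldots,A_d$ according to the
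smallest index at which the maximum in $M(z)$ is attained. Moving $z\in A_m$ to
$z+\varepsilon u_m$ raises the $m$-th form by exactly $\varepsilon$ and every
other form by at most $\varepsilon$. So $m$ remains the smallest maximizing index,
and $M$ becomes positive. The translates $A_m+\varepsilon u_m$ are therefore
disjoint subsets of $\{z:M(z)>0\}$. By the form of the Gaussian density and the
inequality $e^{-y}\ge1-y$,
\begin{align*}
\pr\big(M(Z)>0\big)&\ge\sum_{m=1}^d\pr(Z\in A_m+\varepsilon u_m)
=\sum_{m=1}^d\ex\Big[\ind(Z\in A_m)\,
e^{-\varepsilon u_m^\top Z-\varepsilon^2/2}\Big]\\
&\ge\pr\big(M(Z)>-\varepsilon\big)
-\varepsilon\,\ex\max_{m\le d}|u_m^\top Z|-\varepsilon^2/2 .
\end{align*}
The claim now follows from \eqref{eq:max}.
\end{proof}

\end{document}
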